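# INEXACT EXPLICIT ITERATIVE METHODS FOR THE SPLIT FEASIBILITY PROBLEM WITH MULTIPLE OUTPUT SETS: A SHARP CRITERION FOR RELATIVE ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the explicit Tikhonov-regularized method for a consistent split feasibility problem with multiple output sets in real Hilbert spaces, when the $n$th direction carries a relative error of size at most $\delta_n$. The regularizing operator is Lipschitz and strongly monotone, and the step sizes lie in a compact subinterval of $(0,2/L)$, where $L=1+\sum_i\|T_i\|^2$. For nonincreasing $\{\delta_n\}$, we prove that the method converges strongly for all such problems and all regularization parameters with $t_n\to0$, $\sum t_n=\infty$ if and only if $\sum\delta_n^2/(n+1)<\infty$. The proof rests on a weighted length estimate for perturbed gradient sequences.

**Keywords.** Multiple output sets; Regularization; Relative errors; Split feasibility problem; Variable metric.

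**2020 Mathematics Subject Classification.** 47J25, 65K05, 90C25.

## 1. INTRODUCTION

Let $H,H_1,\dots,H_m$ be real Hilbert spaces, let $C\subset H$ and $Q_i\subset H_i$ be closed convex sets, and let $T_i:H\to H_i$ be bounded linear operators. The *split feasibility problem with multiple output sets* reads:

$$\text{Find a point of }\ \Omega:=C\cap\bigcap_{i=1}^mT_i^{-1}(Q_i).\tag{1.1}$$

We assume throughout that $\Omega\neq\emptyset$. The case $m=1$ goes back to Censor and Elfving [6], and the general case to Reich et al. [14]. Put

$$F=I-P_C+\sum_{i=1}^mT_i^*(I-P_{Q_i})T_i,\qquad L=1+\sum_{i=1}^m\|T_i\|^2 .$$

Let $U:H\to H$ be $L_U$-Lipschitz and $\beta_U$-strongly monotone. We denote by $p^*$ the unique point of $\Omega$ such that $\langle U(p^*),y-p^*\rangle\ge0$ for all $y\in\Omega$.

In 2022, Reich and Tuyen [15] considered the scheme

$$u_{n+1}=u_n-\varepsilon_n[F(u_n)+t_nU(u_n)],\quad n\ge0,\tag{1.2}$$

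which is related to Yamada's hybrid steepest descent method [21]. In 2025, Tuyen [19] showed that $u_n\to p^*$ strongly when $\{\varepsilon_n\}\subset[a,b]\subset(0,2/(L+2t_n))$, $t_n\to0$ and $\sum t_n=\infty$. His theorem needs no monotonicity or regularity of $\{t_n\}$, but its directions are exact. Recent work such as [2] pursues other goals, namely a merely monotone $U$ and rates for power-type parameters.

Rounding, compression and preconditioning perturb a direction in proportion to its size. We therefore consider

$$w_{n+1}=w_n-\varepsilon_nd_n,\qquad \|d_n-F(w_n)-t_nU(w_n)\|\le\delta_n\big(\|F(w_n)\|+t_n\|U(w_n)\|\big)+\eta_n,\tag{1.3}$$

where $\delta_n,\eta_n\ge0$. For regularized and viscosity methods, the usual criteria on absolute errors are $\sum\eta_n<\infty$ and $\eta_n/t_n\to0$; see [3, 9, 10]. Relative errors have been studied mostly for proximal methods, under the following criteria:

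- i) $\sum\delta_n<\infty$, due to Rockafellar [16];
- ii) $\sum\delta_n^2<\infty$, due to Han and He [12], and used for anchored methods by Ceng et al. [5];
- iii) $\sum\delta_n^2<\infty$ or $\delta_n^2/t_n\to0$, used for anchored methods by Tian and Wang [18].

The last two conditions are the weakest we know of for anchored iterations with arbitrary $\{t_n\}$ and no correction step. A constant tolerance is possible if extra projections are added [17]. For unregularized gradient descent with a constant tolerance, Vernimmen and Glineur [20] obtained worst-case bounds on the gradient norm.

In this paper, we extend Tuyen's theorem to (1.3) with no further assumption on $\{t_n\}$, $\{\varepsilon_n\}$ or $U$. Our error criterion (Theorem 3.1) includes all the criteria above as conditions on (1.3). It also admits every $\{\delta_n\}\in\ell^p$ with $p<\infty$, and even $\delta_n=(\log(n+2))^{-s}$ with $s>1/2$. For nonincreasing $\{\delta_n\}$ and $\eta_n=0$, we prove in Theorem 3.2 that convergence for all problems and all admissible $\{t_n\}$ is equivalent to

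$$\sum_{n=0}^\infty\frac{\delta_n^2}{n+1}<\infty .\tag{1.4}$$

We also treat the unregularized method and a variable metric version of (1.2).

## 2. PRELIMINARIES

We write $r_+=\max\{r,0\}$. The function

$$\Psi(u)=\tfrac12\|(I-P_C)u\|^2+\tfrac12\sum_{i=1}^m\|(I-P_{Q_i})T_iu\|^2$$

is convex and differentiable, $\nabla\Psi=F$, and $\Omega=\operatorname{argmin}\Psi=F^{-1}(0)$; see [1, 19]. By [19, Proposition 3.1],

$$\|F(x)-F(y)\|^2\le L\langle F(x)-F(y),x-y\rangle,\quad x,y\in H.\tag{2.1}$$

In particular, $F$ is $L$-Lipschitz.

Let $(\delta_n)_{n\in J}$ be a finite or countable family of nonnegative numbers. Its nonincreasing rearrangement is

$$\delta_l^*=\inf\{s\ge0:\#\{n\in J:\delta_n>s\}<l\},\quad l\ge1.$$

We define

$$[\delta]_J=\Big(\sum_{l\ge1}\frac{(\delta_l^*)^2}{l}\Big)^{1/2},\qquad[\delta]=[\delta]_{\{0,1,2,\dots\}}.$$

This quantity is nondecreasing in $J$, and

$$\sup_{n\in J}\delta_n\le[\delta]_J\le\Big(\sum_{n\in J}\delta_n^2\Big)^{1/2}.\tag{2.2}$$

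If $\{\delta_n\}$ is nonincreasing, then $[\delta]^2$ is the sum in (1.4). If $\{\delta_n\}\in\ell^p$ with $p<\infty$, then $\delta^*_l=O(l^{-1/p})$, so $[\delta]<\infty$.

**Lemma 2.1.** *If $[\delta]<\infty$, then $[\delta]_{\{n\ge k\}}\to0$ as $k\to\infty$.*

*Proof.* We have $\delta_l^*\to0$, and hence $\delta_n\to0$. The $l$th term of the rearranged tail is at most $\min\{\delta_l^*,\sup_{n\ge k}\delta_n\}$. The claim follows by dominated convergence. $\square$

The next two lemmas are standard consequences of (2.1).

**Lemma 2.2.** *Let $0<a\le\varepsilon\le b<2/L$, $S=I-\varepsilon F$ and $\kappa=b/(2-bL)$. For all $x,y\in H$:*

- i) $\|Sx-Sy\|^2\le\|x-y\|^2-a(2-bL)\langle F(x)-F(y),x-y\rangle$, *so $S$ is nonexpansive;*
- ii) $\|F(Sx)\|\le\|F(x)\|$;
- iii) $\Psi(x)-\Psi(Sx)\ge\varepsilon\|F(x)\|^2-\kappa\big(\|F(x)\|^2-\|F(Sx)\|^2\big)$.

*Proof.* For i), expand the square and apply (2.1). Put $g=F(x)$ and $g'=F(Sx)$. By (2.1), $\|g-g'\|^2\le L\varepsilon\langle g-g',g\rangle$. Hence

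$$\|g\|^2-\|g'\|^2=2\langle g-g',g\rangle-\|g-g'\|^2\ge(2-bL)\langle g-g',g\rangle\ge0,$$

which gives ii). By convexity, $\Psi(x)-\Psi(Sx)\ge\varepsilon\langle g',g\rangle=\varepsilon\|g\|^2-\varepsilon\langle g-g',g\rangle$. Together with the last display, this gives iii). $\square$

**Lemma 2.3.** *Let $0<a\le b<2/L$. There is $\bar t>0$ such that, for $\varepsilon\in[a,b]$ and $t\in(0,\bar t]$, the mapping $I-\varepsilon(F+tU)$ is Lipschitz with constant $e^{-a\beta_Ut/2}$.*

*Proof.* Put $z=x-y$, $f=F(x)-F(y)$, $g=U(x)-U(y)$ and $\theta=bL/2<1$. By (2.1),

$$\varepsilon^2\|f+tg\|^2\le\frac{\varepsilon^2\|f\|^2}{\theta}+\frac{\varepsilon^2t^2\|g\|^2}{1-\theta}\le2\varepsilon\langle f,z\rangle+\frac{b^2L_U^2t^2}{1-\theta}\|z\|^2 .$$

Thus $\|z-\varepsilon(f+tg)\|^2\le\big(1-2a\beta_Ut+b^2L_U^2t^2/(1-\theta)\big)\|z\|^2$. For small $t$, this is at most $e^{-a\beta_Ut}\|z\|^2$. $\square$

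We use two published convergence results.

**Lemma 2.4.** [19, Theorem 3.3] *Suppose that $\{t_n\}\subset(0,1)$, $t_n\to0$, $\sum t_n=\infty$, and $0<a\le\varepsilon_n\le b<2/(L+2t_n)$ for all $n$. Then every sequence generated by (1.2) converges strongly to $p^*$.*

**Lemma 2.5.** (a special case of [8, Theorem 3.4]) *Suppose that $0<a\le\varepsilon_n\le b<2/L$ and $\sum\|f_n\|<\infty$. Then every sequence satisfying $x_{n+1}=x_n-\varepsilon_n(F(x_n)+f_n)$ converges weakly to a point of $\Omega$.*

## 3. MAIN RESULTS

We work with the conditions

- (C1) $\{\varepsilon_n\}\subset[a,b]$, where $0<a\le b<2/L$;
- (C2) $\{t_n\}\subset(0,1)$, $t_n\to0$ and $\sum t_n=\infty$.

Under (C1), with $\kappa$ as in Lemma 2.2, we put

$$q=\Big\lceil\frac{8\kappa}{a}\Big\rceil,\qquad K_0=\frac1a\sqrt{\frac{8}{2-bL}},\qquad K=2K_0+(8q+1)L.$$

A sequence $\{x_n\}_{n\ge k}$ with $x_{n+1}=x_n-\varepsilon_nF(x_n)$ is called an *orbit*.

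A single orbit satisfies $\sum n\|F(x_n)\|^2<\infty$, which is the discrete form of a smoothing estimate of Brézis [4]. This suggests (1.4) through the Cauchy–Schwarz inequality. However, an irregular sequence $\{t_n\}$ keeps moving the iterates from one orbit to another, and $F$ is nonlinear, so these disturbances cannot be superposed. The following comparison of two orbits replaces superposition.

**Proposition 3.1.** *Assume (C1). Let $h_0>0$, $\Lambda\ge0$, and let $\rho:[0,\infty)\to[0,\Lambda]$ be nondecreasing with $\int_0^{h_0}\rho(h)^2\,dh/h\le\Lambda^2$. Put $\omega(h)=\int_0^h\rho(s)\,ds$. If $\{x_n\}_{n\ge k}$ and $\{y_n\}_{n\ge k}$ are orbits and $\|F(y_k)\|\le h_0$, then*

$$\sum_{n\ge k}\big(\omega(\|F(y_n)\|)-\omega(\|F(x_n)\|)\big)_+\le K_0\Lambda\|x_k-y_k\|+2q\,\omega(\|F(y_k)\|).$$

*Proof.* Put $\alpha_n=\|F(x_n)\|$, $\beta_n=\|F(y_n)\|$ and $D_n=\langle F(x_n)-F(y_n),x_n-y_n\rangle\ge0$. By Lemma 2.2, $\{\beta_n\}$ is nonincreasing and

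$$\sum_{n\ge k}D_n\le\frac{\|x_k-y_k\|^2}{a(2-bL)}.\tag{3.1}$$

Only indices with $\beta_n>\alpha_n$ contribute to the sum to be estimated. Let $A$ be the set of those for which $\beta_{n+q}\le(\alpha_n+\beta_n)/2$, and let $B$ be the set of the remaining ones.

We first treat $A$. Since $\omega$ is convex and nondecreasing, each $n\in A$ satisfies $2\omega(\beta_{n+q})\le\omega(\alpha_n)+\omega(\beta_n)$. Therefore

$$\sum_{n\in A}\big(\omega(\beta_n)-\omega(\alpha_n)\big)\le2\sum_{n\ge k}\big(\omega(\beta_n)-\omega(\beta_{n+q})\big)\le2q\,\omega(\beta_k).\tag{3.2}$$

Now let $n\in B$. Take any $l\ge n+q$ with $\beta_l>\alpha_n$; the index $l=n+q$ is one such choice. Convexity of $\Psi$ gives

$$\langle F(y_n),y_n-x_n\rangle\ge\Psi(y_n)-\Psi(x_n),\qquad\langle F(x_n),x_n-y_l\rangle\ge\Psi(x_n)-\Psi(y_l).$$

Adding these inequalities, we get

$$D_n\ge\Psi(y_n)-\Psi(y_l)-\alpha_n\|y_n-y_l\|.$$

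We have $\|y_n-y_l\|\le\sum_{j=n}^{l-1}\varepsilon_j\beta_j$. Summing Lemma 2.2 iii) over $n\le j<l$, we obtain

$$
\begin{aligned}
D_n&\ge\sum_{j=n}^{l-1}\varepsilon_j\beta_j(\beta_j-\alpha_n)-\kappa(\beta_n^2-\beta_l^2)\\
&\ge a\sum_{j=n}^{l-1}\beta_j(\beta_j-\alpha_n)-\kappa(\beta_n^2-\alpha_n^2).
\end{aligned}
$$

The numbers $\beta_j(\beta_j-\alpha_n)$, $n\le j\le l$, are positive and nonincreasing in $j$. Since $n\in B$, each of the first $q$ of them is at least $(\beta_n^2-\alpha_n^2)/4$. As $aq\ge8\kappa$, it follows that

$$D_n\ge\frac a2\sum_{j=n}^{l-1}\beta_j(\beta_j-\alpha_n)\ge\frac a4\sum_{j=n}^{l}\beta_j(\beta_j-\alpha_n).$$

Taking the supremum over the admissible $l$ yields

$$D_n\ge\frac a4\sum_{j\ge n}\beta_j(\beta_j-\alpha_n)_+\ge\frac a4\int_0^\infty h\cdot\#\{j\ge n:\alpha_n\le h<\beta_j\}\,dh.\tag{3.3}$$

Let $B(h)=\{n\in B:\alpha_n\le h<\beta_n\}$ and $\nu(h)=\#B(h)$. If $n\le j$ both belong to $B(h)$, then $\alpha_n\le h<\beta_j$, and there are at least $\nu(h)^2/2$ such pairs. Summing (3.3) over $n\in B$ and using (3.1), we find

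$$\int_0^\infty h\,\nu(h)^2\,dh\le\frac8a\sum_{n\in B}D_n\le K_0^2\|x_k-y_k\|^2 .$$

Since $\nu(h)=0$ for $h\ge h_0$, the Cauchy–Schwarz inequality gives

$$\sum_{n\in B}\big(\omega(\beta_n)-\omega(\alpha_n)\big)=\int_0^{h_0}\rho(h)\nu(h)\,dh\le K_0\Lambda\|x_k-y_k\|.$$

Adding (3.2) proves the proposition. $\square$

We can now prove the length estimate. Its constant does not depend on the number of steps or on the timing of the perturbations.

**Proposition 3.2.** *Assume (C1). Let $J=\{k,\dots,N-1\}$, and suppose that $w_{n+1}=w_n-\varepsilon_nF(w_n)+e_n$ for $n\in J$. Then, for every $p\in\Omega$ and all nonnegative numbers $\delta_n$,*

$$\sum_{n\in J}\delta_n\|F(w_n)\|\le K\,[\delta]_J\Big(\|w_k-p\|+\sum_{n\in J}\|e_n\|\Big).\tag{3.4}$$

*Proof.* Continue the recursion with $e_n=0$ for $n\ge N$. Put

$$\Lambda=[\delta]_J,\qquad R=\|w_k-p\|+\sum_{n\in J}\|e_n\|,\qquad h_0=LR.$$

We may assume that $R>0$. By Lemma 2.2 i), every $w_n$, and every orbit starting from some $w_n$, stays in the closed ball $\mathcal B$ of radius $R$ about $p$. On this ball, $\|F\|\le h_0$.

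Let $\{\delta_l^*\}$ be the rearrangement of $(\delta_n)_{n\in J}$, put $c_l=\delta_l^*-\delta_{l+1}^*$, and define

$$\omega(h)=\sum_{l\ge1}c_l\,(h-h_0/l)_+ .$$

Then $\omega(h)=\int_0^h\rho(s)\,ds$, where $\rho(h)=\sum_{l:\,h_0/l<h}c_l$ is nondecreasing and $\rho\le\delta_1^*\le\Lambda$. In particular, $\omega$ is $\Lambda$-Lipschitz. On $(h_0/(l+1),h_0/l]$ we have $\rho=\delta_{l+1}^*$, so

$$\int_0^{h_0}\rho(h)^2\frac{dh}h=\sum_{l\ge1}(\delta_{l+1}^*)^2\log\Big(1+\frac1l\Big)\le\Lambda^2 .$$

Thus Proposition 3.1 applies to $\omega$. Moreover, for $i\ge1$ and $h\ge0$,

$$\delta_i^*h=\sum_{l\ge i}c_lh\le\omega(h)+h_0\sum_{l\ge i}\frac{c_l}l .$$

Assign to each $n\in J$ its rank $i$ in the rearrangement. Since $\sum_i\sum_{l\ge i}c_l/l=\delta_1^*$, we obtain

$$\sum_{n\in J}\delta_n\|F(w_n)\|\le\sum_{n\ge k}\omega(\|F(w_n)\|)+L\Lambda R.\tag{3.5}$$

For $x\in\mathcal B$, let $W_s(x)=\sum_{n\ge s}\omega(\|F(x_n)\|)$, where $\{x_n\}_{n\ge s}$ is the orbit with $x_s=x$. Comparing it with the constant orbit $p$ in Proposition 3.1, we get

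$$0\le W_s(x)\le(K_0+2qL)\Lambda\|x-p\|.\tag{3.6}$$

Fix $s\ge k$, and put $s'=s+4q$ and $\mu_s=\sum_{n=s}^{s'-1}\|e_n\|$. Let $\{x_n\}_{n\ge s}$ be the orbit with $x_s=w_s$. For $s\le n\le s'$ we have $\|x_n-w_n\|\le\mu_s$, and hence

$$\big|\omega(\|F(x_n)\|)-\omega(\|F(w_n)\|)\big|\le L\Lambda\mu_s.\tag{3.7}$$

By Lemma 2.2 ii),

$$\Sigma:=W_s(w_s)-W_{s'}(x_{s'})=\sum_{n=s}^{s'-1}\omega(\|F(x_n)\|)\ge4q\,\omega(\|F(x_{s'})\|).$$

We apply Proposition 3.1 to the orbits starting from $x_{s'}$ and $w_{s'}$, and then use (3.7):

$$
\begin{aligned}
W_{s'}(w_{s'})&\le W_{s'}(x_{s'})+K_0\Lambda\mu_s+2q\,\omega(\|F(w_{s'})\|)\\
&\le W_s(w_s)-\tfrac12\Sigma+(K_0+2qL)\Lambda\mu_s .
\end{aligned}
$$

Using (3.7) once more to bound $\Sigma$ from below, we arrive at

$$\frac12\sum_{n=s}^{s'-1}\omega(\|F(w_n)\|)\le W_s(w_s)-W_{s'}(w_{s'})+(K_0+4qL)\Lambda\mu_s .$$

Sum this over $s=k,k+4q,k+8q,\dots$. By (3.6),

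$$\sum_{n\ge k}\omega(\|F(w_n)\|)\le2(K_0+4qL)\Lambda R.$$

Inserting this bound in (3.5) gives (3.4). $\square$

Under (C2), let $k^+$ be the least integer greater than $k$ with $\sum_{n=k}^{k^+-1}t_n\ge1$, and let $J_k=\{k,\dots,k^+-1\}$. Then $1\le\sum_{n\in J_k}t_n<2$. Our error criterion is

- (C3) $[\delta]_{J_k}\to0$ and $\sum_{n\in J_k}\eta_n\to0$ as $k\to\infty$.

**Theorem 3.1.** *Assume (C1), (C2) and (C3). Then every sequence $\{w_n\}$ satisfying (1.3) converges strongly to $p^*$.*

*Under (C2), condition (C3) holds whenever both of the following are true:*

- i) $[\delta]<\infty$ *or* $\delta_n^2/t_n\to0$;
- ii) $\sum\eta_n<\infty$ *or* $\eta_n/t_n\to0$.

*Proof.* The last assertion follows from Lemma 2.1, (2.2) and $\sum_{n\in J_k}t_n<2$.

Choose $n_0$ such that $t_n\le\bar t$ and $b<2/(L+2t_n)$ for $n\ge n_0$. Let $\{u_n\}_{n\ge n_0}$ be generated by (1.2) from $u_{n_0}=w_{n_0}$. By Lemma 2.4, $u_n\to p^*$. It remains to show that $r_n:=\|w_n-u_n\|\to0$.

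Put $f_n=d_n-F(w_n)-t_nU(w_n)$ and $E_k=\sum_{n\in J_k}\|f_n\|$. By Lemma 2.3,

$$r_{n+1}\le e^{-a\beta_Ut_n/2}r_n+b\|f_n\|,\quad n\ge n_0.$$

Hence, for $k\ge n_0$ and with $\theta=e^{-a\beta_U/2}<1$,

$$\max_{k\le n\le k^+}r_n\le r_k+bE_k,\qquad r_{k^+}\le\theta r_k+bE_k.\tag{3.8}$$

Below, $c$ denotes constants independent of $k$. Since $\{u_n\}$ is bounded and $U$ is Lipschitz, (3.8) gives

$$\|w_n-p^*\|+\|U(w_n)\|\le c(1+r_k+E_k),\quad n\in J_k .$$

We can write $w_{n+1}=w_n-\varepsilon_nF(w_n)+e_n$ with $e_n=-\varepsilon_n(t_nU(w_n)+f_n)$. Then $\sum_{n\in J_k}\|e_n\|\le c(1+r_k+E_k)$. From (1.3), Proposition 3.2 and (2.2), we deduce that

$$
\begin{aligned}
E_k&\le\sum_{n\in J_k}\delta_n\|F(w_n)\|+[\delta]_{J_k}\sum_{n\in J_k}t_n\|U(w_n)\|+\sum_{n\in J_k}\eta_n\\
&\le c\,[\delta]_{J_k}(1+r_k+E_k)+\sum_{n\in J_k}\eta_n .
\end{aligned}
$$

The sum $E_k$ is finite. By (C3), we can absorb it into the left-hand side for large $k$. This gives $E_k\le\sigma_k(1+r_k)$ with $\sigma_k\to0$.

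Define $k_0=n_0$ and $k_{i+1}=k_i^+$. By (3.8), for large $i$,

$$r_{k_{i+1}}\le(\theta+b\sigma_{k_i})r_{k_i}+b\sigma_{k_i}.$$

Since $\theta<1$, we get $r_{k_i}\to0$, and therefore $E_{k_i}\to0$. The first inequality in (3.8) now shows that $r_n\to0$. $\square$

**Remark 3.1.** With $\delta_n=\eta_n=0$, Theorem 3.1 is [19, Theorem 3.3]. The choices $U=I$ and $U=I-\bar u$ extend Theorems 3.1 and 3.2 of [19], with limits $P_\Omega0$ and $P_\Omega\bar u$, respectively.

We next show that the criterion is sharp. The counterexample uses a geometrically spaced spectrum, a device also used in [11] to produce long gradient paths.

**Theorem 3.2.** *Let $\{\delta_n\}$ be nonnegative and nonincreasing, let $\eta_n=0$, and let $\{\varepsilon_n\}\subset[a,b]\subset(0,2)$. The following statements are equivalent.*

- i) $\sum\delta_n^2/(n+1)<\infty$.
- ii) *For every consistent Problem (1.1) with $bL<2$, every Lipschitz and strongly monotone $U$, and every $\{t_n\}$ satisfying (C2), all sequences satisfying (1.3) converge strongly to $p^*$.*
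- iii) *For the same data as in* ii), *all sequences satisfying (1.3) are bounded.*

*If* i) *fails, an unbounded sequence exists already for a linear problem in $\ell^2$, with $m=1$, $U=I$ and nonincreasing $\{t_n\}$.*

*Proof.* Theorem 3.1 shows that i) implies ii), and ii) clearly implies iii). Suppose that i) fails.

Choose $\lambda>0$ with $b(1+\lambda)<2$ and $b\lambda\le1/4$. Let $H=H_1=\ell^2$, with orthonormal basis $\phi_0,\phi_1,\dots$. Take $C=H$, $Q_1=\{0\}$, $U=I$, and

$$T_1\phi_0=0,\qquad T_1\phi_j=\sqrt{\lambda2^{-j}}\,\phi_j\quad(j\ge1).$$

Then $F=T_1^*T_1$, $\Omega=\mathbb R\phi_0$ and $bL<2$.

By Cauchy condensation, $\sum_j\delta_{2^j}^2=\infty$. Hence there is a nonnegative sequence $(\xi_j)_{j\ge1}\in\ell^2$ such that

$$A_l:=\sum_{j=1}^l\xi_j\delta_{2^j}\to\infty .$$

Put $N_0=0$, and choose $N_i=2^{l_i}$ for $i\ge1$ such that $N_1\ge8$, $N_{i+1}\ge3N_i$ and $A_{l_i}\ge ie^{2bi}$. Define

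$$t_n=\frac1{N_{i+1}-N_i}\quad\text{for }N_i\le n<N_{i+1},\qquad \tau_n=\sum_{j<n}t_j.$$

Then $\{t_n\}$ is nonincreasing and satisfies (C2). Also $t_n\le1/8$ and $\tau_{N_i}=i$.

Start from $w_0=\sum_{j\ge1}\xi_j\phi_j$ and take

$$d_n=F(w_n)+t_nw_n-\delta_n\|F(w_n)\|\phi_0 ,\tag{3.9}$$

which satisfies (1.3). Write $w_{n,j}=\langle w_n,\phi_j\rangle$. For $j\ge1$,

$$w_{n+1,j}=\big(1-\varepsilon_n(\lambda2^{-j}+t_n)\big)w_{n,j}.$$

We have $\varepsilon_n(\lambda2^{-j}+t_n)\le1/2$, and $1-x\ge e^{-2x}$ on $[0,1/2]$. Thus, for $n<2^j$,

$$\|F(w_n)\|\ge\lambda2^{-j}w_{n,j}\ge\lambda2^{-j}\xi_j\,e^{-1}e^{-2b\tau_n}.\tag{3.10}$$

The zeroth coordinate obeys $w_{n+1,0}=(1-\varepsilon_nt_n)w_{n,0}+\varepsilon_n\delta_n\|F(w_n)\|$. It is therefore nonnegative, and

$$e^{2b\tau_{n+1}}w_{n+1,0}\ge e^{2b\tau_n}w_{n,0}+a\delta_ne^{2b\tau_n}\|F(w_n)\| .$$

Sum over $n<2^l$. On each range $2^{j-1}\le n<2^j$, use (3.10) and $\delta_n\ge\delta_{2^j}$. This gives

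$$e^{2b\tau_{2^l}}w_{2^l,0}\ge\frac{a\lambda}{2e}A_l .\tag{3.11}$$

For $l=l_i$, we obtain $\|w_{N_i}\|\ge a\lambda i/(2e)\to\infty$. Thus iii) fails. $\square$

The same criterion governs the method without regularization.

**Theorem 3.3.** *Assume (C1) and $[\delta]<\infty$. Let $w_{n+1}=w_n-\varepsilon_nd_n$, where $\|d_n-F(w_n)\|\le\delta_n\|F(w_n)\|$. Then $\{w_n\}$ converges weakly to a point of $\Omega$. If instead $\{\delta_n\}$ is nonincreasing and violates (1.4), then such a sequence is unbounded for some consistent problem with $bL<2$.*

*Proof.* Fix $p\in\Omega$. By Lemma 2.1, there is $k$ with $bK[\delta]_{\{n\ge k\}}\le1/2$. Put $E=\sum_{n=k}^{N-1}\delta_n\|F(w_n)\|$. Proposition 3.2 gives

$$E\le\frac{\|w_k-p\|+bE}{2b},$$

so $E\le\|w_k-p\|/b$ for every $N$. Hence the errors are summable, and Lemma 2.5 applies. For the last assertion, take $t_n=0$ in (3.9). Then (3.11) holds with $\tau_n=0$. $\square$

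**Remark 3.2.** Necessity is proved for nonincreasing tolerances, by an infinite-dimensional example. In Theorem 3.2 it concerns convergence for all $\{t_n\}$ satisfying (C2); a particular $\{t_n\}$ may tolerate larger errors (Example 5.2). Our proofs use one fixed convex function $\Psi$, so they do not cover the relaxed method of [19, Section 4], whose half-spaces change with $n$.

## 4. VARIABLE METRIC ITERATIVE METHODS

Let $M_n$ be bounded linear operators on $H$, and consider

$$w_{n+1}=w_n-\varepsilon_nM_n[F(w_n)+t_nU(w_n)],\quad n\ge0.\tag{4.1}$$

Convergence results for variable metric and scaled gradient methods commonly assume that $(1+\zeta_n)M_{n+1}\succeq M_n$ with $\sum\zeta_n<\infty$ [7], or that the deviations from the unscaled direction are summable [13]. The next theorem needs neither assumption. It asks instead that $M_n$ approach a fixed operator, for which a suitable logarithmic rate is enough. The operators $M_n$ need not be self-adjoint.

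**Theorem 4.1.** *Let $M$ be a bounded self-adjoint operator with $M\succeq\mu I$ for some $\mu>0$. Assume (C2) and $0<a\le\varepsilon_n\le b<2/(L\|M\|)$. If $\delta_n:=\|M_n-M\|$ satisfies $[\delta]<\infty$, then every sequence generated by (4.1) converges strongly to $p^*$.*

*Proof.* Choose $s>0$ with $b/s+bL\|M\|<2$. Let $\widetilde H$ be the space $H$ with the equivalent inner product $\langle x,y\rangle_s=s^{-1}\langle M^{-1}x,y\rangle$. Then $\|x\|^2\le s\|M\|\,\|x\|_s^2$.

Consider Problem (1.1) in $\widetilde H$ with constraint set $\widetilde H$, operators $I:\widetilde H\to H$ and $T_i:\widetilde H\to H_i$, and output sets $C,Q_1,\dots,Q_m$. Its solution set is $\Omega$. The associated mapping and constant are

$$\widetilde F=sMF,\qquad\widetilde L\le1+s\|M\|L.$$

The operator $\widetilde U=sMU$ satisfies $\langle\widetilde U(x),y\rangle_s=\langle U(x),y\rangle$. Hence it is Lipschitz and strongly monotone on $\widetilde H$, and it selects the same point $p^*$.

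Put $v_n=F(w_n)+t_nU(w_n)$. Then (4.1) reads $w_{n+1}=w_n-(\varepsilon_n/s)d_n$ with $d_n=sM_nv_n$. By equivalence of the norms, there is a constant $c$ such that

$$\|d_n-\widetilde F(w_n)-t_n\widetilde U(w_n)\|_s=s\|(M_n-M)v_n\|_s\le c\,\delta_n\|\widetilde F(w_n)+t_n\widetilde U(w_n)\|_s .$$

Since $(b/s)\widetilde L<2$, Theorem 3.1 applies in $\widetilde H$. $\square$

**Remark 4.1.** The rate in Theorem 4.1 cannot be improved, even for $M=I$ and self-adjoint $M_n$. In (3.9), the vector $v_n=F(w_n)+t_nw_n$ satisfies $\|F(w_n)\|\le\|v_n\|$, so $\|d_n-v_n\|\le\delta_n\|v_n\|$. A suitable multiple of an orthogonal reflection then gives a self-adjoint operator $V_n$ with $\|V_n\|\le\delta_n$ and $V_nv_n=d_n-v_n$. Thus the unbounded sequence of Theorem 3.2 is generated by (4.1) with $M_n=I+V_n$.

## 5. EXAMPLES

In the following examples, we assume (C1), (C2) and $\eta_n=0$.

**Example 5.1.** Let $\delta_n=(\log(n+2))^{-s}$ with $s>0$. By Theorem 3.2, method (1.3) converges for all problems and all admissible $\{t_n\}$ exactly when $s>1/2$. None of these sequences belongs to any $\ell^p$ with $p<\infty$. For $t_n=1/(n+2)$, none of them satisfies $\delta_n^2/t_n\to0$ either.

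**Example 5.2.** Suppose that $t_n\ge c/(n+1)$ for some $c>0$, with no other regularity. Then $\#J_k=O(k)$, and

$$[\delta]_{J_k}^2\le(1+\log\#J_k)\sup_{n\ge k}\delta_n^2 .$$

By Theorem 3.1, the condition $\delta_n^2\log n\to0$ is sufficient for such parameters.

**Example 5.3.** Let $H$ be separable, and fix an orthonormal basis. Round each coordinate of $F(w_n)$ and $U(w_n)$ to $B_n$ significant binary digits, with unrestricted exponent, and perform the update exactly. Then (1.3) holds with $\delta_n=2^{-B_n}$. For any $s>1/2$, Theorem 3.1 gives $w_n\to p^*$ with

$$B_n=\lceil s\log_2\log(n+3)\rceil .$$

For nondecreasing $\{B_n\}$, the square-summability criterion would require $B_n\ge\frac12\log_2n$ for all large $n$.
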